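# Can Statistics Tell Marginal Formulas Apart? Lower Bounds for One-Literal SAT Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural SAT solvers are often tested on *marginal* data: pairs of random formulas that differ in one literal and have opposite labels. Such data are believed to be free of statistical shortcuts. We prove precise forms of this belief for random 3-SAT on $p$ variables. First, deleting $j$ random clauses reduces the total variation distance between the two classes to $j^{-1/2}$, up to a factor $O(\log j)$, as $p\to\infty$. Second, message-passing networks with nearly logarithmic depth and $p^{1-\varepsilon}$ bits of global pooling perform at chance on the intact formulas. So do recurrent models with $o(p)$ bits of state, whatever the length of their Chain-of-Thought. Third, the belief is false if the clauses are left in the order in which they were generated. All results are unconditional.

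## 1 Introduction

Pan et al. (2024) construct a Transformer that decides 3-SAT with Chain-of-Thought (CoT), and they train other Transformers on its traces. To check that a trained model is reasoning, they test it on a Marginal dataset, where each satisfiable formula has an unsatisfiable twin one literal away. Twins have almost the same statistics, and the authors conclude that statistics cannot reveal the label.

This conclusion needs an argument, because a statistic that moves by one unit can carry the whole label. Suppose the label were "most literals are positive". Twins would still differ in one literal, yet counting signs would classify them perfectly. What matters is whether some statistic locates the SAT/UNSAT boundary to within a few clauses. This is a real possibility, since cheap features predict satisfiability well at the random 3-SAT threshold (Xu et al., 2012).

We therefore ask how much a classifier must compute to beat chance on marginal data.

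**Theorem 1.1 (Informal version of Theorems 4.3 and 4.4).** *On shuffled marginal 3-SAT, no classifier is much better than chance once a large constant number of random clauses is hidden. With no clause hidden, a message-passing network needs $(\log p)^{1-o(1)}$ rounds or $p^{1-o(1)}$ pooled bits to gain a constant advantage, and a recurrent model needs $\Omega(p)$ bits of state.*

**Contributions.** We determine, up to a logarithm, how quickly deleting clauses destroys the label. We then show that a random formula contains clauses that are already hidden from weak classifiers. They take the form of subformulas, which we call *relays*, that imitate a fresh clause when two distant signs are both set correctly. Combining these facts gives lower bounds on the marginal distribution itself, with nothing planted in it. Finally, we exhibit a one-line test that beats chance on unshuffled data.

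## 2 Related Work

**Shortcuts and paired benchmarks.** At the 3-SAT threshold, Xu et al. (2012) predict satisfiability with about 70% accuracy from polynomial-time features. Cameron et al. (2020) reach 84% on 600 variables with neural networks. One-literal pairs go back to NeuroSAT (Selsam et al., 2019), whose generator adds random clauses of varying width until the formula becomes unsatisfiable. Matched pairs are also used to evaluate language models (Zhang et al., 2026).

**What is new here.** Those findings are experimental. We know of no earlier theorem that a class of statistics fails on one-literal pairs of random formulas.

**Lower bounds for neural architectures.** Peltonen and Wattenhofer (2026) construct formulas with opposite labels that the Weisfeiler–Leman hierarchy cannot separate. Loukas (2020) derives depth–width bounds for graph networks from distributed computing. Communication arguments also limit one-layer Transformers (Sanford et al., 2023; Peng et al., 2024) and multi-layer decoders (Chen et al., 2024).

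**What is new here.** The hard inputs in those works are designed for the proof. Here the benchmark prescribes the distribution, and we exclude every constant advantage on it. Our networks may use node identifiers and unbounded local messages.

**The satisfiability transition.** Wilson (2002) used irrelevant "bystander" clauses to show that the transition window has width $\Omega(\sqrt p)$. Carenini (2026) proved an upper bound polynomially smaller than $p$, and OpenAI (2026) proved the matching bound $O(\sqrt p)$.

**What is new here.** We study the formula at the exact step where it becomes unsatisfiable, a much finer scale than the window. We use one estimate from OpenAI (2026), stated as Fact 3.1. An inactive relay is a bystander in Wilson's sense. Imitating a constraint by many weaker ones follows an idea of Friedgut (1999). Our communication lemma adapts the disjointness proof of Bar-Yossef et al. (2004).

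## 3 Preliminaries

**Random formulas.** A random clause is a uniform ordered triple of literals on distinct variables among $x_1,\dots,x_p$. Let $X=(C_1,C_2,\dots)$ be independent random clauses. Put $F_m=C_1\wedge\dots\wedge C_m$, viewed as a sequence, and let $H$ be the least $m$ for which $F_m$ is unsatisfiable.

With probability $1-o(1)$ we have $3p<H\le 6p$. The lower bound is due to Frieze and Suen (1996). The upper bound follows from $\Pr(H>m)\le 2^p(7/8)^m$.

**Notation.** Let $f(F)=1$ if $F$ is satisfiable and $f(F)=0$ otherwise. A *position* $e$ is one of the $3m$ literal slots of a formula with $m$ clauses. We write $F^e$ for $F$ with that literal negated, and $\mathbb E_e$ for the average over positions. A literal is *pure* if its negation does not occur. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Limits are as $p\to\infty$.

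**Omitting one clause.** Let $H^{(i)}$ be the least $m$ for which $F_m$ with $C_i$ omitted is unsatisfiable.

**Fact 3.1 (OpenAI, 2026, Section 4).** *For all $p\ge6$ and $i\le 10p$,*
$$\mathbb E\big(\min(H^{(i)},10p)-\min(H,10p)\big)^2\le C.$$

## 4 Marginal Formulas and Statistics: Erasure and Hidden Clauses

Pan et al. do not specify how their pairs are sampled. We use the NeuroSAT generator with clauses of width three.

**Definition 4.1 (Marginal pair).** Mark a uniformly random literal of $C_H$. Shuffle the clauses of $F_H$ uniformly to obtain $F^-$, and let $e$ be the position of the marked literal. Put $F^+=(F^-)^e$. The *advantage* of a classifier $g$ with values in $\{0,1\}$ is
$$\operatorname{adv}(g)=|\mathbb Eg(F^+)-\mathbb Eg(F^-)|.$$

Every solution of $F_{H-1}$ falsifies the marked literal, so $F^+$ is satisfiable. On balanced data the accuracy of $g$ is at most $(1+\operatorname{adv}(g))/2$.

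This sampler is canonical. Given the number of clauses, it is uniform over all pairs that have opposite labels and differ in one sign (equation (2) below).

**Definition 4.2 (Network with pooling).** An *$(r,b)$-network* runs on the variable–clause incidence graph. Each node knows its identifier, $p$ and $m$, and each clause node knows its literals. The network performs two kinds of step, in any fixed order.

- In a *local step*, each node updates its state by an arbitrary function of its own and its neighbours' states. There are at most $r$ local steps.
- In a *global step*, each node produces an element of a finite commutative monoid, and the sum is broadcast to all nodes. The broadcasts take at most $b$ bits in total.

The output is any function of $m$ and the broadcasts.

Global steps cover sum and max pooling, virtual nodes, and attention from global tokens at finite precision. All models may be non-uniform and have unlimited computing power.

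Let $F^\pm_{(j)}$ be $F^\pm$ without its last $j$ clauses. Because of the shuffle, these are $j$ random clauses.

**Theorem 4.3 (A few missing clauses erase the label).** *For every fixed $j\ge1$ and all sufficiently large $p$,*
$$\frac{c}{\sqrt j}\;\le\; d_{\rm TV}\big(F^+_{(j)},F^-_{(j)}\big)\;\le\;\frac{C\log(2j)}{\sqrt j}.$$

**Theorem 4.4 (Statistics perform at chance).** *We have $\operatorname{adv}(g)\to0$ in each of the following cases.*

1. *$g$ is computed with $o(p)$ bits of interactive communication by two players who know $m$. One holds the first $\lfloor m/2\rfloor$ clauses and the other holds the rest.*
2. *$g$ is an $(r,b)$-network with $r=O\big(\log p/(\log\log p)^2\big)$ and $b\le p^{1-\varepsilon}$, for a fixed $\varepsilon\in(0,1)$.*

Remarks on Theorems 4.3 and 4.4:

- The bit bounds are nearly optimal, since $O(p\log p)$ bits describe the formula.
- The bound on $r$ is within a factor $(\log\log p)^2$ of $\log p$, the diameter scale of a sparse random formula.
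- Randomized models are covered by fixing their coins.
- A classifier may depend on $m$. Hence Theorem 4.4 survives conditioning on any range of clause counts whose probability is bounded away from zero.

**Proof Sketch.** For the upper bound in Theorem 4.3, fix all but $2j$ clauses, and let $j$ of these be hidden. Satisfiability is a symmetric function of the $2j$ clauses. Averaging the effect of a flip over the visible half suppresses its low-degree part. Averaging over the hidden half suppresses its high-degree part. Together these gain a factor $1/j$. By Fact 3.1, only about $\sqrt j$ formula lengths contribute.

For Theorem 4.4 we find hidden clauses inside the formula. Fix $\delta\le1/6$ and $\ell\ge3$, and put $h=\lceil\delta^{-1}\ln\ell\rceil$. Reserve disjoint classes $W_1,\dots,W_\ell,Z_1,\dots,Z_\ell$ of $\lfloor\delta p/(2\ell)\rfloor$ variables each. Call all other variables *ordinary*.

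**Definition 4.5 (Relay).** A *relay* of $F$ is a set of $s=\ell+1+\ell h$ clauses of the form
$$\begin{aligned}
&P_0=(a_1\vee a_2\vee \boxed{w_1}),\\
&P_i=(\neg w_i\vee z_i\vee w_{i+1}) &&(1\le i<\ell),\\
&P_\ell=(\boxed{\neg w_\ell}\vee z_\ell\vee a_3),\\
&(\neg z_i\vee T_{ik}) &&(1\le i\le\ell,\ 1\le k\le h),
\end{aligned}$$
subject to the following rules.

- The *internal* variables $w_i\in W_i$ and $z_i\in Z_i$ occur nowhere else in $F$.
- The literals $a_1,a_2,a_3$ are on distinct ordinary variables. Each $T_{ik}$ is a 2-clause on distinct ordinary variables. All these literals are the *ports*.
- $P_0$ is among the first $\lfloor m/2\rfloor$ clauses, and $P_\ell$ is not.
- The two boxed literals are *switches* and may have either sign.

The relay is *on* if both switches have the displayed sign, and *off* otherwise.

A constraint *kills* a set of assignments if no member satisfies it.

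**Lemma 4.6 (A relay imitates a clause).** *After its internal variables are existentially quantified, an off relay imposes no constraint, and an on relay imposes*
$$a_1\vee a_2\vee a_3\vee\bigvee_{i\le \ell}\bigwedge_{k\le h}T_{ik}.\tag{1}$$
*Fix any set $U$ of assignments to the ordinary variables. For uniformly random ports, the probability that $a_1\vee a_2\vee a_3$ kills $U$ while (1) does not is at most $\delta$.*

A random formula has many relays. Give their first switches to one player and their second switches to another. Noticing that $j$ further relays have been turned on is then a set-disjointness problem, which our classifiers cannot solve. To them, those relays are $j$ hidden clauses, and the estimate behind Theorem 4.3 applies. Full proofs are in Appendix A.

## 5 What Does Accuracy on Marginal Data Certify?

### 5.1 Excluded shortcuts

**Corollary 5.1.** *Each of the following has advantage $o(1)$.*

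1. *Any function of the exact counts, by isomorphism type, of all connected subformulas with $O(\log p/(\log\log p)^2)$ clauses.*
2. *Any model that reads the formula once with $o(p)$ bits of state and then produces a CoT of any length. This includes recurrent, state-space and linear-attention models of any depth.*
3. *Any one-layer softmax Transformer that generates $T$ tokens, where $Tw=o(p)$. Here $w$ bits suffice for one token together with the partial attention sums of all heads.*

### 5.2 A shortcut in unshuffled data

**Proposition 5.2.** *If the shuffle in Definition 4.1 is omitted, the test "the last clause contains a pure literal" has advantage at least $c$ for all large $p$.*

Thus closeness of the twins does not by itself remove shortcuts, even for SAT.

### 5.3 Limitations

The results are asymptotic and give no useful bound for the sizes $p\le20$ tested by Pan et al. Theorem 4.4 does not cover multi-layer Transformers with full attention. For those, Theorem 4.3 shows only that constant advantage requires sensitivity to deleting a constant number of random clauses. We do not know whether Theorem 4.4 extends to all $r=o(\log p)$.

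## A Proofs

### A.1 Useful lemmas on the boundary

For a function $\varphi$ of formulas, put
$$\langle\varphi\rangle=\sum_{m=2p}^{6p}\mathbb E\varphi(F_m).$$
If $\varphi$ is bounded, events of probability $o(1/p)$, uniformly in $m$, contribute $o(1)$ to this sum.

Let $\xi$ consist of $j$ fresh random clauses, and define
$$S_j(F)=\mathbb E_\xi f(F\wedge\xi),\qquad \kappa_j=f-S_j,$$
$$\partial_eS_j(F)=S_j(F)-S_j(F^e),\qquad \Lambda_j=\mathbb E_e\,\partial_eS_j.$$
In particular, $S_0=f$.

**Lemma A.1.** *Fix $j\ge0$. Uniformly over functions with $|\varphi|\le1$,*
$$\mathbb E\varphi(F^+_{(j)},e)-\mathbb E\varphi(F^-_{(j)},e)=\big\langle\mathbb E_e\,\varphi(F,e)\,\partial_eS_j(F)\big\rangle+o(1).$$
*Moreover, $\langle\mathbb E_e|\partial_eS_j|\rangle\le2$. Positions whose clause meets a fixed set of at most $\delta p$ variables contribute at most $6\delta$ to this last sum.*

*Proof.* Let $G$ be unsatisfiable. Then $G^{e_0}$ is satisfiable exactly when removing the clause of $e_0$ makes $G$ satisfiable, because any solution of the remainder falsifies all three literals of that clause. By exchangeability, for every $G$ with $n$ clauses,
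$$\Pr(F^-=G,\ e=e_0)=\frac{\Pr(F_n=G)}{3n}\,\mathbf 1[f(G)=0,\ f(G^{e_0})=1].\tag{2}$$
Flipping a position preserves the law of $F_n$. So (2) also holds for $F^+$, with the values $0$ and $1$ exchanged.

Subtract the two identities, put $n=m+j$, and average over the last $j$ clauses. Restricting $m$ to $[2p,6p]$ costs $o(1)$. So does discarding the event that $e$ is deleted, and so does replacing $3n$ by $3m$. This proves the first claim.

For every $e_0$ we have $\Pr(f(F_n)\ne f(F_n^{e_0}))=2\Pr(H=n)$, which gives the bound $2$. Finally, the weights $|\partial_eS_j|$ are invariant under renaming variables. Under these weights the variables of the clause of $e$ therefore form a uniform triple, which meets the fixed set with probability at most $3\delta$. ∎

Now let $\xi$ consist of $k$ fresh clauses, where $1\le k\le10p$. Put
$$Y=Y(\xi)=\min\{t\ge0: f(F_t\wedge\xi)=0\}.$$
Conditionally on $X$, let $Y$ have mean $\mu$, variance $\sigma^2$ and distribution function $\pi_t=\Pr(Y\le t\mid X)$. Given $0<\rho\le1/2$, call $t$ *central* if $\rho<\pi_t<1-\rho$.

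**Lemma A.2.**

- (a) $\mathbb E\sigma^2\le Ck$.
- (b) *For every $\eta>0$, we have* $\langle\min(\eta,\kappa_k)\rangle\le Ck\sqrt\eta$.
- (c) *For every position $e$ of $\xi$,*
$$\mathbb E\sum_{t\text{ not central}}|f(F_t\wedge\xi)-f(F_t\wedge\xi^e)|\le C\sqrt\rho.$$
- (d) *For $t\neq\mu$ we have $\min(\pi_t,1-\pi_t)\le\sigma^2/(t-\mu)^2$. Hence central $t$ satisfy $|t-\mu|\le\sigma/\sqrt\rho$.*

*Proof.* Since $\Pr(H^{(i)}>m)\le2^p(7/8)^{m-1}$, the variable $(H^{(i)}-10p)_+$ has bounded second moment. Fact 3.1 therefore holds without the cap $10p$. Apply it to the sequence $(\xi,X)$. Writing $\xi^{-i}$ for $\xi$ without its $i$th clause, we obtain
$$\mathbb E\big(Y(\xi^{-i})-Y(\xi)\big)^2\le C.\tag{3}$$

(a) Apply the Efron–Stein inequality conditionally on $X$, and use (3).

(b) Put $\Delta=H-Y$. Removing the clauses of $\xi$ one at a time gives $\mathbb E\Delta^2\le Ck^2$. We have $\kappa_k(F_m)=\Pr(\Delta\ge H-m\mid X)$ for $m<H$, and $\kappa_k(F_m)=0$ otherwise. By concavity of the minimum,
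$$\langle\min(\eta,\kappa_k)\rangle\le\sum_{t\ge1}\min\big(\eta,\Pr(\Delta\ge t)\big)\le\int_0^\infty\min\Big(\eta,\frac{Ck^2}{t^2}\Big)dt=O(k\sqrt\eta).$$

(c) Put $Y'=Y(\xi^e)$, which has the same conditional law as $Y$. Two applications of (3) give $\mathbb E(Y-Y')^2\le C$. The summand is nonzero exactly when $\min(Y,Y')\le t<\max(Y,Y')$.

Suppose some such $t$ is not central. Then either $\min(Y,Y')$ is at most the largest $t$ with $\pi_t\le\rho$, or $\max(Y,Y')$ exceeds the smallest $t$ with $\pi_t\ge1-\rho$. These events have total probability at most $4\rho$. The sum is at most $|Y-Y'|$, so Cauchy–Schwarz gives the claim.

(d) This is Chebyshev's inequality. ∎

### A.2 Upper bound in Theorem 4.3

By Lemma A.1, it suffices to prove the following.

**Lemma A.3.** *For $1\le j\le p$, we have $\langle|\Lambda_j|\rangle\le C\log(2j)/\sqrt j$.*

*Proof.* The average over all positions is an average, over sets of $j$ clauses, of the averages within those sets. By the triangle inequality and exchangeability,
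$$\langle|\Lambda_j|\rangle\le\sum_{t\ge0}\mathbb E|A_t|,$$
where
$$A_t=\mathbb E_\xi\,\mathbb E_{e\in\zeta}\big[f(F_t\wedge\zeta\wedge\xi)-f(F_t\wedge\zeta^e\wedge\xi)\big]$$
and $\zeta,\xi$ each consist of $j$ fresh clauses. Apply Lemma A.2 to these $k=2j$ clauses, with $\rho=1/(2j)$. By part (c), the noncentral $t$ contribute $O(j^{-1/2})$.

Fix $X$ and $t$. Write the Hoeffding decomposition of $u=f(F_t\wedge\zeta\wedge\xi)$ in the $2j$ clauses as $u=\sum_Ju_J$.

A flip is a measure-preserving map of one coordinate. It preserves each Hoeffding subspace, and it fixes $u_J$ unless that coordinate lies in $J$. Averaging over $\xi$ keeps only the sets $J$ inside $\zeta$. For those $J$, the $J$-component of $A_t$ has norm at most $(2|J|/j)\|u_J\|_2$.

By symmetry, $\|u_J\|_2$ depends only on $|J|$. Among sets of size $d$, the fraction inside $\zeta$ is $\binom jd/\binom{2j}d\le2^{-d}$. Therefore
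$$\mathbb E[A_t^2\mid X]\le\sum_{d\ge1}\frac{4d^2\,2^{-d}}{j^2}\sum_{|J|=d}\|u_J\|_2^2\le\frac9{j^2}\,\pi_t(1-\pi_t).$$
By part (d),
$$\sum_{t\text{ central}}\mathbb E\big[|A_t|\,\big|\, X\big]\le\frac3j\sum_{|t-\mu|\le\sigma/\sqrt\rho}\min\Big(1,\frac\sigma{|t-\mu|}\Big)\le\frac{C(1+\sigma)\log(2j)}j.$$
Part (a) gives $\mathbb E\sigma\le C\sqrt j$, which completes the proof. ∎

### A.3 Proposition 5.2 and the lower bound in Theorem 4.3

**Lemma A.4.** *The marked literal is never pure in $F^-$. For large $p$, its variable occurs exactly twice with probability at least $c$.*

*Proof.* If a literal of $C_H$ were pure in $F_H$, making it true in a solution of $F_{H-1}$ would satisfy $F_H$. This proves the first claim.

For the second, use (2). By symmetry, take the marked position in the first clause and condition on its literal being $x_p$. For $2p\le m\le6p$, with probability at least $c$ this variable has exactly one other occurrence, and that occurrence is negative.

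The two clauses are then $x_p\vee T$ and $\neg x_p\vee T'$, where $T,T'$ are independent random 2-clauses. The other $m-2$ clauses form a random formula $G$ on $p-1$ variables. The indicator in (2) equals $1$ if $G$ is satisfiable and each of $T,T'$ kills its solution set. Given $G$, this has probability at least $\kappa_1(G)^2$.

The desired probability is thus at least $c\langle\kappa_1^2\rangle$, computed on $p-1$ variables. We have
$$\langle\kappa_1\rangle=1-o(1)\qquad\text{and}\qquad\kappa_1^2\ge\eta\big(\kappa_1-\min(\eta,\kappa_1)\big).$$
Apply Lemma A.2(b) with a small constant $\eta$. ∎

*Proof of Proposition 5.2.* No literal of $C_H$ is pure in $F_H$, so the test never accepts the unsatisfiable twin. If the marked variable occurs exactly twice, the flip makes the marked literal pure, and the test accepts the satisfiable twin. ∎

*Proof of the lower bound in Theorem 4.3.* Let $\varphi(F,e)$ indicate that the literal at $e$ is pure. With probability $1-o(1)$, no variable occurs more than $\log p$ times in $F_{6p}$. So with probability $1-o(1)$, deleting $j$ random clauses does not touch the marked variable. Lemmas A.1 and A.4 now give
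$$\langle\mathbb E_e|\partial_eS_j|\rangle\ge c_1$$
for large $p$, where $c_1>0$ does not depend on $j$.

By exchangeability, the left side equals $\mathbb E\sum_t|d_t|$, summed over $2p-1\le t\le6p-1$. Here
$$d_t=S_j(F_t\wedge C_0)-S_j(F_t\wedge C_0^e),$$
where $C_0$ is a fresh clause and $e$ is one of its positions.

Apply Lemma A.2 with $k=j+1$. Choose a constant $\rho$ so that noncentral $t$ contribute at most $c_1/2$. By parts (a) and (d), the expected number of central $t$ is $O(\sqrt j)$. Cauchy–Schwarz then gives $\mathbb E\sum_td_t^2\ge c/\sqrt j$.

Consider the test that accepts $F$ with probability $S_j(F)$. By Lemma A.1, its acceptance probabilities on the two classes differ, up to $o(1)$, by
$$\langle S_j\Lambda_j\rangle=\tfrac12\big\langle\mathbb E_e(\partial_eS_j)^2\big\rangle=\tfrac12\,\mathbb E\sum_td_t^2.\qquad∎$$

### A.4 Relays

*Proof of Lemma 4.6.* For an off relay, set every $z_i$ false and choose the $w_i$ as follows.

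- If only the first switch is reversed, set every $w_i$ false.
- If only the second is reversed, set every $w_i$ true.
- If both are reversed, set $w_1$ false and the others true.

In each case all clauses hold, whatever the ports.

For an on relay, $P_0,\dots,P_\ell$ are the usual splitting of the clause $a_1\vee a_2\vee z_1\vee\dots\vee z_\ell\vee a_3$. The variable $z_i$ can be true exactly when all $T_{ik}$ hold. This gives (1).

Let $q$ be the probability that a random ordinary 2-clause kills $U$. The event in the lemma requires that $a_1\vee a_2$ kills $U$, and that for some $i$ no $T_{ik}$ does. By independence, its probability is at most
$$q\min(1,\ell e^{-hq})\le\frac{\ln\ell}{h}\le\delta.$$
The first inequality holds because $qe^{-hq}$ decreases for $q\ge1/h$, and $\ln\ell\ge1$. ∎

**Lemma A.5.** *Distinct relays share no clause or internal variable. Changing the switch signs or admissible ports of relays does not change the set of relays. For fixed $\delta$ and $2p\le m\le6p$, the following hold except with probability $o(1/p)$.*

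- *If $\ell=3$, then $F_m$ has $\Omega_\delta(p)$ relays.*
- *If $\ell=O(\log p/(\log\log p)^2)$, then $F_m$ has $p^{1-o(1)}$ relays.*

*Proof.* Delete the ordinary variables from the incidence graph. Each relay is then a connected component. The stated changes preserve these components and touch no clause outside a relay. This proves the first two claims.

To bound the expected number of relays, we multiply four factors.

- There are at least $(\delta p/4\ell)^{2\ell}$ choices of internal variables.
- There are at least $p^s/(h!)^\ell$ choices of clause indices.
- The template has $3\ell+\ell h$ internal occurrences, so the chosen clauses match it with probability at least $c^sp^{-3\ell-\ell h}$.
- The other clauses avoid the internal variables with probability at least $(1-6\ell/p)^{6p}\ge e^{-C\ell}$.

The powers of $p$ add up to $1$. So the expectation is at least
$$p\exp\big(-O(\ell h\log h+\ell\log(\ell/\delta))\big).$$
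This is $\Omega_\delta(p)$ in the first case. In the second, $h=O_\delta(\log\log p)$, and it is $p^{1-o(1)}$.

Replacing one clause destroys at most four relays and creates at most four. McDiarmid's inequality finishes the proof. ∎

### A.5 Turning on a few relays is invisible

Encode the displayed sign of a switch by $1$.

**Lemma A.6.** *Alice holds $\alpha\in\{0,1\}^n$ and Bob holds $\beta\in\{0,1\}^n$. Suppose a protocol with $B$ bits computes $g(\alpha,\beta)\in\{0,1\}$. Draw the pairs $\omega_i=(\alpha_i,\beta_i)$ independently and uniformly from $\{00,01,10\}$. Let $\omega^I$ be $\omega$ with the pairs in $I$ set to $11$. For a uniform $j$-subset $I$ of $[n]$,*
$$\mathbb E_I\big|\mathbb E_\omega g(\omega^I)-\mathbb E_\omega g(\omega)\big|=O_j\big(\sqrt{B/n}\big).$$

*Proof.* Generate $\omega_i$ by choosing an owner $O_i$ uniformly from the two players. The owner's bit is $1$ with probability $2/3$, and the other bit is $0$. Given $O$, all bits are independent. For the transcript $\Pi$, Shearer's inequality gives
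$$\mathbb E_I\,\mathrm I(\omega_I;\Pi\mid O)\le jB/n.\tag{4}$$

Fix $I$ and the owners outside $I$. Let $R_{u,v}$ be the law of $\Pi$ when $\alpha_I=u$, $\beta_I=v$ and the other bits are random. We use the Hellinger distance $\|\sqrt R-\sqrt{R'}\|_2$. It dominates total variation, and its square is at most the Kullback–Leibler divergence.

For each $u$, with probability at least $6^{-j}$ Alice owns all of $I$ and $\alpha_I=u$. By (4) and the triangle inequality, the mean distance from $R_{u,0}$ to $R_{0,0}$ is $O_j(\sqrt{B/n})$. The same holds for $R_{0,v}$.

Transcripts are rectangles and the players' remaining bits are independent. Hence $R_{u,v}R_{0,0}=R_{u,0}R_{0,v}$ pointwise. So the distance between $R_{u,v}$ and $R_{0,0}$ equals the distance between $R_{u,0}$ and $R_{0,v}$.

All $4^j$ laws are therefore within mean distance $O_j(\sqrt{B/n})$ of $R_{0,0}$. The transcript laws on $\omega$ and on $\omega^I$ are mixtures of them. ∎

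### A.6 From relays to erasure

Select the first $N$ relays of $F=F_m$, ordered by the index of $P_0$. Let $\mathcal D$ be $F$ with the ports and switch signs of the *selected off* relays erased. Let $Q$ list the erased ports, relay by relay. By Lemma A.5, given $\mathcal D$, the port tuples and switch pairs of these relays are independent. Each is uniform over its allowed values.

Once $\mathcal D$ and $Q$ are fixed, a classifier $g$ is a function of the erased switches, defined for all their settings. Let $B$ be its communication complexity when Alice holds the first switches and Bob holds the second switches.

**Proposition A.7.** *Fix $j\ge1$ and $\delta\le1/(6j)$, and let $N=N(p)\ge\sqrt p$. Suppose that, outside an event of probability $o(1/p)$, there are at least $N$ relays and $\mathbb E[B\mid\mathcal D]=o(N)$, uniformly in $\mathcal D$ and $2p\le m\le6p$. Then*
$$\limsup_{p\to\infty}\operatorname{adv}(g)\le C\Big(\frac{\log(2j)}{\sqrt j}+j^{3/2}\sqrt\delta\Big).$$

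*Proof.* The exceptional events contribute $o(1)$ throughout, and we omit them.

Call a position *plain* if its clause has only ordinary variables. Put $\Lambda_k^\circ=\mathbb E_e\mathbf 1[e\text{ plain}]\,\partial_eS_k$. By Lemma A.1,
$$\operatorname{adv}(g)\le|\langle g\Lambda_0^\circ\rangle|+6\delta+o(1).$$

**Step 1: turn on $j$ relays.** Choose a uniform set $I$ of $j$ selected off relays. Let $F'$ be $F$ with these relays turned on.

Condition on everything except the ports and switches of the selected relays. The number $M$ of selected on relays is then $\mathrm{Bin}(N,1/4)$. The law of $F'$ given $M=a$ is the law of $F$ given $M=a+j$.

Uniformly for $|a-N/4|\le N^{2/3}$, we have $\Pr(M=a)/\Pr(M=a+j)=1+o(1)$. The other values of $a$ have total probability $o(1/p)$, and we discard them. Since $\langle|\Lambda_0^\circ|\rangle\le2$,
$$\langle g\Lambda_0^\circ\rangle=\Big\langle\mathbb E\big[g(F')\Lambda_0^\circ(F')\mid\mathcal D\big]\Big\rangle+o(1).\tag{5}$$
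From now on there are $n\ge N/2$ selected off relays.

**Step 2: compare relays with fresh clauses.** Let $G$ be $F$, or $F^e$ for a plain $e$. Let $G'$ be $G$ with the relays in $I$ turned on, and put $K_G=f(G)-f(G')\in\{0,1\}$.

Off relays impose no constraint. So $\mathcal D$ determines the restrictions of the solutions of $G$ to the ordinary variables, and $K_G$ is a function of $\mathcal D$ and $Q_I$. Also,
$$\Lambda_0^\circ(F')=\Lambda_0^\circ(F)+\mathbb E_e\mathbf 1[e\text{ plain}]\,(K_{F^e}-K_F).\tag{6}$$

Replace the $j$ constraints (1), one at a time, by their clauses $a_1\vee a_2\vee a_3$. By Lemma 4.6, this raises the killing probability by an amount between $0$ and $j\delta$. The resulting clauses are $j$ fresh clauses conditioned to use only ordinary variables. That event has probability at least $1-3j\delta\ge1/2$. Hence, for every $F$ consistent with $\mathcal D$,
$$\mathbb E[K_G\mid\mathcal D]\le2\kappa_j(G),\qquad\big|\mathbb E[K_G\mid\mathcal D]-\kappa_j(G)\big|\le\min\big(4j\delta,\,2\kappa_j(G)\big).\tag{7}$$

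Recall that $S_j=f-\kappa_j$ and that each flip preserves the law of $F$. Equations (6) and (7), with Lemma A.2(b), give
$$\Big\langle\big|\mathbb E[\Lambda_0^\circ(F')\mid\mathcal D]-\Lambda_j^\circ(F)\big|\Big\rangle\le Cj^{3/2}\sqrt\delta.$$
By Lemmas A.1 and A.3, it follows that
$$\Big\langle\big|\mathbb E[\Lambda_0^\circ(F')\mid\mathcal D]\big|\Big\rangle\le\frac{C\log(2j)}{\sqrt j}+6\delta+Cj^{3/2}\sqrt\delta.\tag{8}$$

**Step 3: the classifier does not see these relays.** Put
$$\gamma=\mathbb E[g(F)\mid\mathcal D],\qquad\theta=\mathbb E[g(F')\mid\mathcal D,I,Q_I]-\gamma.$$
We bound the conditional mean of $|\theta|$ in two parts.

First, apply Lemma A.6 for each $Q$. It shows that replacing $g(F')$ by $g(F)$ changes $\theta$ by $O_j\big(\sqrt{\mathbb E[B\mid\mathcal D]/n}\big)$ in conditional mean absolute value.

Second, take the Hoeffding decomposition of $\mathbb E[g(F)\mid\mathcal D,Q]$ in the $n$ port tuples. Any nonempty index set lies inside $I$ with probability at most $j/n$. Hence $\mathbb E[g(F)\mid\mathcal D,I,Q_I]-\gamma$ has conditional second moment at most $j/n$.

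Thus $\mathbb E[|\theta|\mid\mathcal D]\le\eta$ for some deterministic $\eta=o(1)$. Since $|\theta|\le1$, equations (6) and (7) give
$$\big|\mathbb E[\theta\Lambda_0^\circ(F')\mid\mathcal D]\big|\le\eta|\Lambda_0^\circ(F)|+\min\big(\eta,2\kappa_j(F)\big)+\mathbb E_e\min\big(\eta,2\kappa_j(F^e)\big).$$
By Lemma A.2(b), applying $\langle\cdot\rangle$ to the right side gives $o(1)$.

Finally, $\Lambda_0^\circ(F')$ is determined by $\mathcal D$ and $Q_I$. So the integrand in (5) equals
$$\gamma\,\mathbb E[\Lambda_0^\circ(F')\mid\mathcal D]+\mathbb E[\theta\Lambda_0^\circ(F')\mid\mathcal D].$$
Since $0\le\gamma\le1$, the first term is controlled by (8). The second contributes $o(1)$. ∎

### A.7 Proof of Theorem 4.4

We verify the hypothesis of Proposition A.7 for every fixed $\delta$. Letting $\delta\to0$ and then $j\to\infty$ proves the theorem.

**Case 1.** Take $\ell=3$ and $N=\Theta_\delta(p)$, as Lemma A.5 allows. First switches lie in Alice's half and second switches lie in Bob's. The given protocol shows that $B=o(p)=o(N)$.

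**Case 2.** Take $\ell=r+3$ and $N=\lceil p^{1-\varepsilon/2}\rceil$. Lemma A.5 supplies enough relays. Once $\mathcal D$ and $Q$ are fixed, both players know the incidence graph. Call a selected off relay *exposed* if its clause $P_0$ is within distance $2r$ of the clause $P_\ell$ of some selected off relay.

The players simulate the network as follows. Alice announces the first switch of each exposed relay. She simulates all nodes within distance $r$ of a clause holding one of her unannounced switches, and Bob simulates the others. A node's state depends only on the graph, earlier broadcasts, and the signs in clauses within distance $r$. So each player can compute the states of their own nodes. At each global step they exchange partial sums. Therefore
$$B\le2b+1+\#\{\text{exposed relays}\}.$$
Since $b=o(N)$, it remains to show that each selected off relay is exposed with conditional probability $o(1)$.

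A binomial tail bound shows that the maximum degree exceeds $\log p$ with probability at most $p^{-3}$. By Markov's inequality, its conditional probability given $\mathcal D$ is at most $1/p$, outside an event of probability $p^{-2}$.

Fix a selected off relay. Let $\Gamma$ be the incidence graph without that relay's port edges. Given $\mathcal D$, its ports are independent of $\Gamma$. If $\Gamma$ has maximum degree at most $\log p$, its balls of radius $2r$ have at most $(\log p)^{2r+1}=p^{o(1)}$ nodes.

Inside the relay, $P_0$ and $P_\ell$ are at distance $2\ell>2r$. So a path that exposes the relay must use a port edge, and one of two events occurs.

- A port variable is within $\Gamma$-distance $2r$ of the clause $P_\ell$ of another selected relay.
- The variables in two different port slots are within $\Gamma$-distance $2r$ of each other.

There are at most $3s=p^{o(1)}$ ports. Each port variable takes any given value with probability $O(1/p)$, even conditionally on another port variable. The relay is therefore exposed with conditional probability at most
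$$\frac1p+\frac{(sN+s^2)\,p^{o(1)}}p=o(1).\qquad∎$$

### A.8 Proof of Corollary 5.1

1. Let $k=O(\log p/(\log\log p)^2)$. There are at most $k(6k)^{3k}=p^{o(1)}$ types of subformula with at most $k$ clauses, and each count has $O(k\log p)$ bits. After $2k$ local steps, each connected subformula can be counted by its lowest-numbered clause. One global step adds the counts. Apply case 2 of Theorem 4.4.

2. Alice runs the model on her half and sends its state. Bob reads the rest, generates the CoT and announces the answer. Apply case 1.

3. In a one-layer model, each key and value depends only on its own token and position. At each decoding step, Bob announces the current token and Alice returns her partial attention sums. This costs $O(Tw)=o(p)$ bits in total. Apply case 1. ∎
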